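# Benign Overfitting in Long-Context Transformers: Exact Sample Thresholds and the Gain from Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can fit noisy labels and still generalize. Existing proofs for signal-plus-noise token data assume a bounded number of tokens, where plain averaging loses only a constant factor. We let the context length $L$ grow and follow gradient descent on attention and value weights jointly, for all time, in high dimension $d$ and at any label-flipping rate $\alpha<1/2$. For signal norm $\rho$ and noise level $\sigma_p$, the test error drops from $1/2$ to the optimal value $\alpha$ at sample size

$$N=(8+o(1))\,\frac{\sigma_p^4\,dL\log L}{(1-2\alpha)^2\rho^4}.$$

Any method that averages the tokens needs more samples by a factor of order $L/\log L$. Low-degree polynomials can improve on the threshold by at most polylogarithmic factors. In the limit of infinite training, the readout matters. With a class token, the constant $8$ falls to $4(3-2\sqrt2)$. With mean-pooled self-attention and $N$ above a polynomial in $L$, benign overfitting is lost, and the error above the threshold becomes $\alpha+(1-2\alpha)/(2e)$.

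## 1 Introduction

Over-parameterized models often fit mislabeled data and yet predict almost optimally. This is called benign overfitting (Bartlett et al., 2020). For transformers it has been studied on sequences with one signal token and a bounded number of noise tokens (Jiang et al., 2024; Magen et al., 2024; Sakamoto and Sato, 2025). Our starting point is Zhang et al. (2025), who ask how the test error of a two-layer transformer changes over the stages of training when labels are flipped.

These works leave open how much attention contributes. With a bounded number of tokens, the token average is a Gaussian mixture with comparable signal strength, and a linear classifier can already overfit it benignly. To see what attention gains, one must let the context grow.

We solve this long-context problem in high dimension. With $N$ training sequences of $L$ tokens, the answer depends on the single number

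$$r=\lim\frac{(1-2\alpha)^2N\rho^4}{4\sigma_p^4\,dL\log L}.$$

The transformer fits every training label from the first step on. The limiting test errors are as follows, under the conditions of Section 4.

| | $r<3-2\sqrt2$ | $3-2\sqrt2<r<2$ | $2<r<\infty$ |
|---|---|---|---|
| Either readout, from polynomial to doubly exponential time | $1/2$ | $1/2$ | $\alpha$ |
| Class token, $t\to\infty$ | $1/2$ | $\alpha$ | $\alpha$ |
| Self-attention, $t\to\infty$, $N\ge L^8$ | $1/2$ | $1/2$ | $\alpha+\frac{1-2\alpha}{2e}$ |
| Best learner that sees only token averages | $1/2$ | $1/2$ | $1/2$ |

**Our contributions.**

- We locate the transition from harmful to benign overfitting with its exact constant and its exact dependence on $L$ and $\alpha$. Training is ordinary gradient descent, with no pretrained head, layerwise schedule or sample splitting.
- We prove that trained attention saves a factor of order $L/\log L$ in samples over averaging. We also prove a nearly matching lower bound for low-degree polynomials.
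- We find the test error in the limit of infinite training, where the two standard readouts differ. The class token acquires a second, lower threshold. Self-attention becomes *tempered*: its error lies strictly between optimal and chance.
- We identify the mechanism. Each training sequence selects one token permanently, and the selection is decided by a comparison of independent Gaussian variables.

## 2 Related Work

**Benign overfitting in linear models and shallow networks.** Chatterji and Long (2021) analyze linear classification with flipped labels. Cao et al. (2022) and Kou et al. (2023) treat two-patch convolutional networks, and the latter find the threshold $N\rho^4\asymp\sigma_p^4d$. We borrow two tools from these papers: expanding the weights in the training inputs, and bounding ratios of loss derivatives. The term *tempered* is due to Mallinar et al. (2022).

**Benign overfitting in transformers.** Jiang et al. (2024) separate small from large test loss according to the size of $N\cdot\mathrm{SNR}^2$, without label noise. Zhang et al. (2025) state stagewise bounds with label noise and two tokens. Magen et al. (2024) study two gradient steps and minimum-norm interpolators. Sakamoto and Sato (2025) train attention under a fixed pretrained head and find delayed generalization. All four keep $L$ bounded.

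**Token selection.** Tarzanagh et al. (2023) connect attention training to max-margin token separation. Oymak et al. (2023) show that a few gradient steps let attention outperform averaging when the relevant tokens are noiseless. Barnfield et al. (2025) use data close to ours. They compare the expressive power of attention and linear models as $L\to\infty$, and analyze a staged training procedure at fixed $L$.

Varre et al. (2026) prove that gradient flow on a single value–softmax pair preserves the order of the tokens and makes attention one-hot. Our Lemma 5.2 is a quantitative version of that effect for $N$ interacting sequences.

## 3 Problem Setup

**Notation.** The letters $c,C$ denote positive constants that may depend on $\alpha$ and $r$. We write $x\asymp y$ for $cy\le x\le Cy$. The standard normal distribution function is $\Phi$, and $\Delta x=x^{(t+1)}-x^{(t)}$.

**Definition 3.1 (Data Generation Model).** Fix $\mu_+,\mu_-\in\mathbb R^d$. A sample $(X,y)$, with $X=(x_1,\dots,x_L)$, is generated by the following independent choices.

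- The clean label $\hat y$ is uniform on $\{\pm1\}$. The observed label $y$ is $-\hat y$ with probability $\alpha$, and $\hat y$ otherwise.
- The signal position $l^*$ is uniform on $[L]$.
- The tokens are $x_l=\xi_l+\mathbf 1\{l=l^*\}\mu_{\hat y}$, with independent $\xi_l\sim\mathcal N(0,\sigma_p^2I_d)$.

As in Sakamoto and Sato (2025) and Barnfield et al. (2025), the signal token carries noise. In the model of Zhang et al. (2025) it is noiseless, so it repeats exactly across examples and can be read off from a few of them.

**Signal-to-noise ratio.** With $\rho$ denoting the signal norm, put

$$\mathrm{SNR}=\frac{\rho}{\sigma_p\sqrt d},\qquad \lambda=\frac{N\rho^4}{\sigma_p^4\,dL}.$$

**Two-layer transformers.** Let $h_l=x_l/(\sigma_p\sqrt d)$. The model is a softmax attention layer followed by a linear readout:

$$f(X)=\frac1{m_vR}\sum_{k=1}^R\sum_{l=1}^Ls_{kl}\langle v,h_l\rangle,\qquad s_{kl}=\frac{e^{z_{kl}}}{\sum_{l'}e^{z_{kl'}}},\qquad z_{kl}=q_k^\top Wh_l.$$

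Here $W$ is the merged query–key matrix and $m_v$ is an output scale. The vector $v=W_V\upsilon$ combines the value matrix with a fixed unit output vector. We treat two readouts.

- **Self-attention:** $R=L$ and $q_k=h_k$, as in Jiang et al. (2024) and Zhang et al. (2025).
- **Class token:** $R=1$ and $q_1$ is a fixed unit vector, as in Magen et al. (2024).

**Training algorithm.** Given $N$ independent samples, we run gradient descent on $(W,v)$ from zero, with step size $\eta$ and loss

$$L_S=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_if(X_i)}\big).$$

The test error at step $t$ is

$$\mathrm{Err}_t=\mathbb P(y\ne\operatorname{sign}f(X))=\alpha+(1-2\alpha)\,\mathbb P(\hat y\ne\operatorname{sign}f(X)).\tag{1}$$

We call the last probability the *clean error*.

## 4 Main Results

We consider a sequence of problems with $L\to\infty$.

**Assumption 4.1.**

1. $N\ge L$ and $d\ge(NL)^{C_0}$, where $C_0$ is an absolute constant.
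2. The noise rate $\alpha\in[0,1/2)$ is fixed.
3. $\big|\|\mu_\pm\|^2-\rho^2\big|\le\rho^2/L$ and $|\langle\mu_+,\mu_-\rangle|\le\rho^2/L$.
4. $\lambda\le NL$, and $r=\lim(1-2\alpha)^2\lambda/(4\log L)$ exists in $[0,\infty]$.
5. $\sqrt d\le m_v\le d$ and $0<\eta\le1$.

Item 1 makes the training tokens nearly orthogonal. The proofs use $C_0=1000$, which we have not optimized. Item 3 includes orthogonal signals of equal norm. The upper bound in item 4 lies far above every threshold we find. The small output scale in item 5 lets attention move before the loss becomes small.

Define

$$\gamma=\frac{\eta}{Nm_v\sqrt R},\qquad\tau=\gamma t,\qquad\theta=\frac{\gamma}{2L}.$$

Let $T_1,T_2,T_3,T_4$ be the first steps at which, respectively,

$$(1+\theta)^t\ge d^{0.12},\qquad\tau\ge d^{0.01},\qquad\tau\ge\exp\exp(d^{0.4}),\qquad\tau\ge\exp\exp(d).$$

We write "$\mathrm{Err}\to x$ on $\mathcal T$" if $\sup_{t\in\mathcal T}|\mathrm{Err}_t-x|\to0$ in probability over the training set. Assumption 4.1 is in force throughout. Statements cover both readouts unless one is named.

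**Theorem 4.2 (Fitting the noisy labels).** With probability tending to one, for every $t\ge1$ all training labels are fitted and

$$L_S\le\frac{C}{1+\eta t/(Nm_v^2)}.$$

**Theorem 4.3 (Benign overfitting).** Let $r>2$.

- **(Phase 1: Averaging)** If $\lambda=o(L)$, then $\mathrm{Err}\to1/2$ on $[1,T_1]$.
- **(Phase 2: Selected tokens)** $\mathrm{Err}\to\alpha$ on $[T_2,T_3]$.
- **(Phase 3: Hard attention)** With the class token, $\mathrm{Err}\to\alpha$ on all of $[T_2,\infty)$. With self-attention and $N\ge(1+\lambda)^2L^7$,
$$\mathrm{Err}\to\alpha+\frac{1-2\alpha}{2e}\quad\text{on }[T_4,\infty).$$

**Theorem 4.4 (Harmful overfitting and late recovery).** Let $r<2$, and put $r_*=3-2\sqrt2$.

- **(Phases 1 and 2)** $\mathrm{Err}\to1/2$ on $[1,T_3]$.
- **(Phase 3, class token)** If $r>r_*$, then $\mathrm{Err}\to\alpha$ on $[T_4,\infty)$. If $r<r_*$, then $\mathrm{Err}\to1/2$ on all of $[1,\infty)$.
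- **(Phase 3, self-attention)** If $N\ge(1+\lambda)^2L^7$, then $\mathrm{Err}\to1/2$ on $[T_4,\infty)$.

Since $\eta T_2$ is polynomial in $d$, the value $r=2$ is the exact threshold for polynomial-time training. Below it, early stopping does not help. Phase 3 describes the $t\to\infty$ limit studied in work on implicit bias. It is not a practical time scale.

For the lower bounds, draw $\mu_\pm$ independently from $\mathcal N(0,\rho^2I_d/d)$. Item 3 of Assumption 4.1 then holds with probability tending to one, so the theorems above apply to this same problem.

**Theorem 4.5 (Lower bounds).** Under this prior:

(a) Every learner that sees each training and test sequence only through its token average has expected test error at least $\frac12-\frac12\sqrt{\lambda/L}$.

(b) Let $F$ be a polynomial of degree at most $\mathsf D\ge1$ in all training and test tokens. Its coefficients may depend arbitrarily on the training labels. If $\lambda\le2^{-16}\mathsf D^{-12}$, then the clean test label $\hat y$ satisfies
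$$(\mathbb E[F\hat y])^2\le\mathbb E[F^2]/L.$$

Part (a) covers the transformer with attention frozen at $W=0$. That model needs $\lambda\gtrsim L$, while trained attention needs only $\lambda\asymp\log L$. By part (b), polynomials of degree $\operatorname{polylog}(d)$ can beat gradient descent by at most a factor $\operatorname{polylog}(d)$ in samples. This is standard evidence, though not a proof, that no efficient algorithm does much better.

### 4.1 Comparison with Prior Works

Jiang et al. (2024), Magen et al. (2024) and Zhang et al. (2025) place the transition at $N\cdot\mathrm{SNR}^2\asymp1$, for bounded $L$ and up to constants. In our regime $N\cdot\mathrm{SNR}^2\le NL/\sqrt d\to0$, so all of our benign phases lie far below that boundary. The data models and parametrizations differ, so this does not contradict those results.

Compared with Sakamoto and Sato (2025), we learn the value vector from zero and allow every $\alpha<1/2$. Compared with Barnfield et al. (2025), our separation as $L\to\infty$ concerns what gradient descent learns from finite data, where theirs concerns what the models can represent.

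## 5 Proof Techniques

From now on $\sigma_p=1$, which loses no generality. This section states three lemmas and explains the constants. The appendix contains all proofs.

### 5.1 Key Technique 1: Gaussian Token Scores

Put $m=m_v/\sqrt R$. For training sequence $i$, define

$$u_{il}=\frac{y_i\langle v,h_{il}\rangle}{\sqrt R},\qquad\bar u_{ik}=\sum_ls_{ikl}u_{il}.$$

Let $\bar u_i$ and $\bar s_{il}$ be the averages of $\bar u_{ik}$ and $s_{ikl}$ over $k$. The margin is $y_if(X_i)=\bar u_i/m$, and the loss derivative has magnitude $g_i=(1+e^{\bar u_i/m})^{-1}$.

By the chain rule, the iterates have the form

$$v=\sqrt R\sum_{i,l}y_ia_{il}h_{il},\qquad W=\sum_{i,k,l}b_{ikl}\,q_{ik}h_{il}^\top,$$

where the coefficients start at zero and obey

$$\Delta a_{il}=\gamma g_i\bar s_{il},\qquad\Delta b_{ikl}=\gamma g_is_{ikl}(u_{il}-\bar u_{ik}).\tag{2}$$

Also $u=(I+A)a$ and $z=(I+B)b$, where

$$(I+A)_{il,jl'}=y_iy_j\langle h_{il},h_{jl'}\rangle,\qquad(I+B)_{ikl,jk'l'}=\langle q_{ik},q_{jk'}\rangle\langle h_{il},h_{jl'}\rangle.$$

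The *score* of a token is $\psi_{il}=\sum_{j,l'}A_{il,jl'}$. After one step, $u_{il}=\theta(1+\psi_{il})$. Let $\mathrm{rk}_i(l)$ be the rank of token $l$ in decreasing order of score within sequence $i$. The *winner* $w_i$ is the token of rank one.

Let $N_\pm$ count the correctly labeled examples of class $\pm$ whose winner is the signal token. Let $N_{\rm fl}$ count the flipped examples with this property. Put $\varphi(r)=(1-\sqrt{r/2})^2$.

**Lemma 5.1 (Scores).** With probability tending to one:

(a) All absolute row sums of $A$ and $B$ are at most $\varepsilon:=d^{-0.48}$. Any two scores in the same sequence differ by at least $d^{-0.52}$.

(b) $N_{\rm fl}\le NL^{-1+o(1)}$. If $r>2$, then $N_\pm\ge N/5$.

(c) If $r<2$, then $N_\pm\le NL^{-\varphi(r)+o(1)}$, with equality when $r>0$. Also $\sum_i1/\mathrm{rk}_i(l_i^*)\le NL^{-c}$.

The first gradient depends only on token averages, and Gaussian deviations from an average are independent of that average. This makes the rankings conditionally independent across sequences. The exponent $\varphi$ is familiar from sparse normal mixtures (Donoho and Jin, 2004).

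### 5.2 Key Technique 2: Permanent Token Selection

**Lemma 5.2 (Trajectory).** On the event of Lemma 5.1(a), the conclusions of Theorem 4.2 hold, together with the following.

(a) For $1\le t\le T_1$, $a_{il}=(1+o(1))\theta t$.

(b) For all $t\ge1$, $0<a_{il}\le2\|a_{i\cdot}\|_2/\sqrt{\mathrm{rk}_i(l)}$.

(c) For $t\ge T_2$ there is a common scale $U_t$ with $a_{iw_i}\asymp U_t$ and $a_{il}\le U_t/L$ for $l\ne w_i$.

(d) For $t\le T_3$, $\|b\|_\infty\le3d^{0.4}$. For $t\ge T_3$, with $\beta=2\log\log\tau$,
$$b_{ikl}=\beta\big(\mathbf 1\{l=w_i\}-1/L+O(d^{-0.38})\big).$$

Thus $v$ is first built from all $NL$ tokens, and later essentially from the $N$ winners. This is the source of the gain over averaging.

### 5.3 Key Technique 3: From Selected Tokens to Test Error

Put $\nu_\pm=\pm\langle v,\mu_\pm\rangle/\|v\|$. For the class token, put $p=W^\top q_1$ and $\pi_\pm=\langle p,\mu_\pm\rangle/\|p\|$. Let $P$ be the orthogonal projection onto the span of the training tokens.

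**Lemma 5.3 (Alignment).** With probability tending to one, $\|P\mu_\pm\|^2\le C(1+\lambda L)$ and the following hold uniformly in $t$.

(a) For $1\le t\le T_1$, $|\nu_\pm|\le C\sqrt\lambda+o(1)$.

(b) If $r<2$, then $\nu_\pm=o(\sqrt L)$ for all $t\ge1$.

(c) The numbers $\nu_\pm$ for $t\ge T_2$, and $\pi_\pm$ for $t\ge T_3$, are at least $c\sqrt{\lambda L}$ if $r>2$. They are at least $L^c$ if $r_*<r<2$, and are $o(1)$ if $r<r_*$.

This lemma explains the three constants.

- Until $T_3$, attention on a fresh sequence is still almost uniform. Prediction then requires $\nu_\pm\gg\sqrt L$, which gives $r>2$.
- Later, a class token can find the signal in a fresh sequence. The alignment $L^{1/2-\varphi(r)}$ then only needs to be a positive power of $L$. Solving $\varphi(r)=1/2$ gives $r_*=3-2\sqrt2$.
- Late self-attention sends each of the $L$ fresh queries to an almost uniformly random token. All of them miss the signal with probability $(1-1/L)^L\to1/e$.

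## Conclusion

In long contexts, trained attention overfits benignly with far fewer samples than token averaging, at a threshold close to the low-degree limit. Whether this behavior survives infinite training depends on the readout.

The results are asymptotic. They require $d$ to be a large power of $NL$, and they use a merged query–key matrix with zero initialization. We do not treat the critical values $r\in\{r_*,2\}$ or fully describe the windows $(T_1,T_2)$ and $(T_3,T_4)$. The thresholds in moderate dimension remain open.

## References

- N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153, 2025.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526, 2022.
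- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
- D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.
- J. Jiang, W. Huang, M. Zhang, T. Suzuki, L. Nie. Unveil benign overfitting for transformer in vision: Training dynamics, convergence, and generalization. arXiv:2409.19345, 2024.
- Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145, 2023.
- R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746, 2024.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. arXiv:2207.06569, 2022.
- S. Oymak, A. S. Rawat, M. Soltanolkotabi, C. Thrampoulidis. On the role of attention in prompt-tuning. arXiv:2306.03435, 2023.
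- K. Sakamoto, I. Sato. Benign overfitting in token selection of attention mechanism. *ICML*, 2025. arXiv:2409.17625.
- T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022. arXiv:2008.02269.
- D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.
- A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- Y. Zhang, Z. Wu, J. Li, Y. Liu. Understanding generalization in transformers: Error bounds and training dynamics under benign and harmful overfitting. arXiv:2502.12508, 2025.

## Appendix A: Symbols and Conventions

| Symbol | Meaning |
|---|---|
| $a_{il}$, $b_{ikl}$ | coefficients of $v$ and $W$ |
| $u_{il}$, $z_{ikl}$, $s_{ikl}$ | signed values, attention logits, attention weights |
| $\psi_{il}$, $w_i$, $l_i^*$ | score, winner, signal position |
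| $\nu_\pm$, $\pi_\pm$ | alignments of $v$ and $p$ with the signals |

All estimates are for large $L$ and are uniform in $t$. Assumption 4.1 gives

$$L^2\le NL\le d^{0.001},\qquad\rho^2\le L\sqrt d,\qquad\gamma\le d^{-1/2},\qquad d^{0.499}\le m\le d.$$

In particular, $NL^2$, $\lambda L$ and $L^3\log d$ are at most $d^{0.002}$.

## Appendix B: Proof of Lemma 5.1

**Row sums.** Gaussian and Bernstein tail bounds show that, with probability $1-o(1)$, all training noise vectors satisfy

$$\big|\langle\xi_{il},\xi_{jl'}\rangle-d\,\mathbf 1\{(i,l)=(j,l')\}\big|\le C\sqrt{d\log d},\qquad|\langle\xi_{il},\mu_\pm\rangle|\le C\rho\sqrt{\log d}.$$

Hence the entries of $A$ have magnitude at most $d^{-0.49}$, and those of $B$ at most $3d^{-0.49}$. Each row has at most $NL^2$ entries, which proves the row-sum bounds.

**The law of the scores.** Let $Z=\sum_{j,l}y_jx_{jl}$, so that $\psi_{il}=y_i\langle x_{il},Z\rangle/d-1$. Condition on all labels, all signal positions and all noise averages $\bar\xi_i=L^{-1}\sum_l\xi_{il}$. This fixes $Z$ and does not change the law of the deviations $\xi_{il}-\bar\xi_i$.

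So, up to an additive term common to each sequence, the scores have the conditional law of

$$\frac{\|Z\|}{d}\Big(Y_{il}+y_i\hat y_i\,\kappa_{\hat y_i}\mathbf 1\{l=l_i^*\}\Big),\qquad\kappa_\pm=\pm\frac{\langle\mu_\pm,Z\rangle}{\|Z\|},\tag{3}$$

where the $Y_{il}$ are independent standard normals.

The noise part of $Z$ is $\mathcal N(0,NLI_d)$. Its signal part has norm $O(N\rho)=o(\sqrt{NLd})$. Thus $\|Z\|=(1+o_P(1))\sqrt{NLd}$, and

$$\pm\langle\mu_\pm,Z\rangle=N\rho^2\Big(\frac{1-2\alpha}2+o_P(1)\Big)+O_P(\rho\sqrt{NL}).$$

It follows that $\kappa_\pm/\sqrt{\log L}\to\sqrt r$ in probability.

By (3), a given pair of scores lies within $d^{-0.52}$ with conditional probability at most $d^{-0.02}$. A union bound over $NL^2$ pairs completes (a).

**Ranks.** Let $K$ be the rank of $Y_1+\kappa$ among $Y_1+\kappa,Y_2,\dots,Y_L$, where $\kappa/\sqrt{\log L}\to\sqrt r$. With probability $1-o(1)$, independently of $Y_1$, we have $\max_{l\ge2}Y_l\le\sqrt{2\log L}$. So $\mathbb P(K=1)\to1$ if $r>2$, and $\mathbb P(K=1)\ge L^{-\varphi(r)-o(1)}$ if $r<2$.

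For upper bounds, let $r<2$ and fix $x\in(\sqrt{r/2},1)$. The number of $l\ge2$ with $Y_l>x\sqrt{2\log L}$ is binomial with mean $L^{1-x^2+o(1)}$. It is at least half its mean, except with probability $\exp(-L^{1-x^2+o(1)})$. Also,

$$\mathbb P\big(Y_1+\kappa>x\sqrt{2\log L}\big)=L^{-(x-\sqrt{r/2})^2+o(1)}.$$

These two facts give $\mathbb E[1/K]\le L^{-c}$. Letting $x\uparrow1$, they also give $\mathbb P(K=1)\le L^{-\varphi(r)+o(1)}$.

A flipped example has shift $-\kappa_\pm\le o(\sqrt{\log L})$. By monotonicity in the shift, the upper bounds for $r=0$ apply to it.

Markov's inequality now gives the upper bounds in (b) and (c). With probability $1-o(1)$, each class has at least $N/4$ correctly labeled examples. Conditional independence and the Chernoff bound give the lower bounds, because $NL^{-\varphi(r)-o(1)}\to\infty$ for $0<r<2$. ∎

## Appendix C: Proof of Lemma 5.2

This argument is deterministic. For tokens $l,l'$ of one sequence $i$, write

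$$D=u_{il}-u_{il'},\qquad G_k=z_{ikl}-z_{ikl'},\qquad\delta=\psi_{il}-\psi_{il'}.$$

Note that $|\delta|\le2\varepsilon$. Let $\bar G$ be the average of $G_k$ over $k$.

### C.1 Stage I: Linear Dynamics, $t\le T_1$

Put $\zeta=d^{-0.35}$. We show by induction that all $|D|$ and $|G_k|$ are at most $\zeta$.

Since $\|u\|_\infty\le2\gamma T_1=O(L\log d)$, we have $g_i=\frac12+O(\zeta)$. Under the induction hypothesis,

$$s_{ikl}=\frac{1+O(\zeta)}L,\qquad s_{ikl}-s_{ikl'}=\frac{G_k+O(\zeta^2)}L.$$

Then (2) gives

$$\Delta a_{il}=\theta(1+O(\zeta)),\qquad\Delta b_{ikl}=\theta\big(u_{il}-\bar u_{ik}+O(\zeta^2)\big).$$

Consequently $(A\Delta a)_{il}=\theta(\psi_{il}+O(\zeta^2))$ and $\|B\Delta b\|_\infty=O(\theta\zeta^2)$. Therefore

$$\Delta D=\theta\big(\bar G+\delta+O(\zeta^2)\big),\qquad\Delta G_k=\theta\big(D+O(\zeta^2)\big).$$

Without the error terms, the solution is

$$D=\frac\delta2\big[(1+\theta)^t-(1-\theta)^t\big],\qquad G_k=\frac\delta2\big[(1+\theta)^t+(1-\theta)^t-2\big].$$

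The largest deviation $E_t$ from this solution obeys $E_{t+1}\le(1+\theta)E_t+C\theta\zeta^2$. So $E_t\le C\zeta^2(1+\theta)^t$. As $(1+\theta)^t\le2d^{0.12}$, all differences are at most $5d^{-0.36}\le\zeta$. This closes the induction.

We obtain $a_{il},u_{il}=(1+o(1))\theta t$. This proves (a), and it gives (b) and positive margins for $1\le t\le T_1$. If $\delta>0$, then $\delta\ge d^{-0.52}\gg\zeta^2$, so

$$D,\ G_k\ge d^{-0.4}/4\quad\text{at }t=T_1.\tag{4}$$

### C.2 Stage II: Token Selection, $T_1\le t\le T_2$

For all $t\le T_2$, equation (2) directly gives

$$\|a\|_\infty\le2d^{0.01},\qquad\|u\|_\infty\le3d^{0.01},\qquad\|b\|_\infty\le12d^{0.02},\qquad\tfrac13\le g_i\le\tfrac23.\tag{5}$$

Define the coefficient differences $D^\circ=a_{il}-a_{il'}$ and $G_k^\circ=b_{ikl}-b_{ikl'}$. By (5), they are within $\varepsilon_1:=d^{-0.45}$ of $D$ and $G_k$. They satisfy

$$\begin{aligned}\Delta D^\circ&=\gamma g_i(\bar s_{il}-\bar s_{il'}),\\ \Delta G_k^\circ&=\gamma g_i\big[(s_{ikl}-s_{ikl'})(u_{il}-\bar u_{ik})+s_{ikl'}D\big].\end{aligned}\tag{6}$$

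**The order is preserved.** For each pair with $\delta>0$, we claim that $D^\circ\ge d^{-0.4}/5$ and $G_k^\circ\ge\varepsilon_1$ for all $k$. This holds at $T_1$ by (4). Suppose it holds at $t$. Then $G_k\ge0$ for all $k$, so $\Delta D^\circ\ge0$. For $G_k^\circ$ there are two cases.

- If $G_k^\circ\le2\varepsilon_1$, then $s_{ikl}-s_{ikl'}\le6\varepsilon_1s_{ikl'}$. The first term in the bracket of (6) has magnitude at most $36d^{-0.44}s_{ikl'}\le s_{ikl'}D$. So $\Delta G_k^\circ\ge0$.
- If $G_k^\circ>2\varepsilon_1$, then $s_{ikl}-s_{ikl'}\le G_k\le2G_k^\circ$. So $\Delta G_k^\circ\ge-12\gamma d^{0.01}G_k^\circ\ge-G_k^\circ/2$.

The claim follows. In particular, the $a_{il}$ are ordered like the scores, which gives (b) in this stage. The margins stay positive because the $a_{il}$ increase from values at least $1$, and $\|u-a\|_\infty\le\varepsilon_1$.

**The winner takes over.** Take $l=w_i$. Then $s_{ikl}\ge1/L$, and both terms in the bracket of (6) are nonnegative. Put $H=\min_ke^{G_k^\circ}-1$. Since $G_k^\circ$ is nondecreasing, (4) gives $G_k\ge G_k^\circ/2$. Using $s_{ikl'}=s_{ikl}e^{-G_k}$ and $\Delta e^{G_k^\circ}\ge e^{G_k^\circ}\Delta G_k^\circ$, we get

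$$\Delta D^\circ\ge\frac{c\gamma}L\min(H,1),\qquad\Delta H\ge\frac{c\gamma}LD^\circ.$$

So $\min(D^\circ,H)$ grows by a factor of at least $1+c\gamma/L$ per step until it reaches $1$. This happens by time $\tau_*=CL\log d$. Afterwards $D^\circ$ grows at least linearly and $H$ at least quadratically. For $2\tau_*\le\tau\le\gamma T_2$ we obtain

$$e^{G_k}\ge c_1\tau^2/L^2,\tag{7}$$

with an absolute constant $c_1>0$. Summing $\Delta a_{il'}\le\gamma\max_ke^{-G_k}$ gives

$$a_{il'}=O(L\log d)\qquad(l'\ne w_i).\tag{8}$$

### C.3 Stage III: Convergence, $t\ge T_2$

Let $\bar g=\max_ig_i$ and $U_t=\gamma\sum_{t'<t}\bar g^{(t')}$. Then $U\ge d^{0.01}/3$ and $\|u\|_\infty\le2U$. For $l\ne w_i$, put $G_{ikl}=z_{ikw_i}-z_{ikl}$. Let $G_{\min}$ be the smallest of these gaps. We prove by induction that

$$|u_{iw_i}-u_{jw_j}|\le3m\ \text{ for all }i,j,\qquad e^{G_{\min}}\ge c_1U^2/L^2.\tag{9}$$

Both statements hold at $T_2$, by (5) and (7).

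**Consequences of (9) up to time $t$.** We have $1-s_{ikw_i}\le L^3/(c_1U^2)=o(1)$, and hence $|\bar u_{ik}-u_{iw_i}|\le1$. The logarithm of $g_i$ is $1$-Lipschitz in the margin, so $g_i\ge e^{-4}\bar g$. By (5) this also held before $T_2$. Thus $\sum_la_{il}\asymp U$.

For $l\ne w_i$ we have $\Delta a_{il}\le L^2\Delta U/(c_1U^2)$. These increments sum to $o(1)$, so (8) persists. Therefore $a_{iw_i}\asymp u_{iw_i}\asymp U$, while $u_{il}=o(U)$ for $l\ne w_i$. Inserting this in (2) gives

$$\Delta u_{iw_i}=(1+o(1))\gamma g_i,\qquad-\Delta b_{ikl}\asymp\gamma\bar gUe^{-G_{ikl}}\quad(l\ne w_i).\tag{10}$$

Equation (2) also shows that $\sum_lb_{ikl}=0$ at all times. With $\chi=\gamma\bar gUe^{-G_{\min}}$, it follows that

$$\|\Delta b\|_\infty\le CL\chi=o(1).$$

**The first invariant.** Suppose $u_{iw_i}-u_{jw_j}\ge2m$. Then $g_i/g_j\le2e^{-1.9}<1/3$, and the difference decreases by (10). Otherwise it increases by at most $2\gamma\le m$.

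**The second invariant.** Since $\Delta b_{ikw_i}\ge0$, equation (10) gives

$$\Delta G_{ikl}\ge\chi\big(ce^{G_{\min}-G_{ikl}}-C\varepsilon L\big).$$

Gaps below $G_{\min}+1$ grow by at least $c\chi$. The other gaps decrease by at most $o(1)$. So $\Delta G_{\min}\ge c\chi$, and

$$\Delta e^{G_{\min}}\ge cU\Delta U\ge\tfrac c3\Delta(U^2)\ge c_1\Delta(U^2)/L^2.$$

This closes the induction. It proves (c), and it gives (b) and positive margins for all $t\ge T_2$.

**The training loss.** Put $x=u_{1w_1}/m$. By (10), $\Delta x\asymp(\gamma/m)e^{-x}$, so $\Delta e^x\asymp\gamma/m$. At $T_2$ we have $x\asymp\tau/m=o(1)$. Hence

$$e^x-1\asymp\tau/m,\qquad U\asymp m\log(1+\tau/m).\tag{11}$$

All margins are at least $x-4$, and $\tau/m=\eta t/(Nm_v^2)$. This proves the loss bound for $t\ge T_2$. Before $T_2$ it holds because $L_S\le\log2$ and $\tau/m=o(1)$.

**The attention coefficients.** Let $S_t=\max_{t'\le t}\|b^{(t')}\|_\infty$ and $\omega=d^{0.02}+\varepsilon S_t$. Then $\omega$ is nondecreasing and $\|z-b\|_\infty\le\omega$.

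Consider two non-winners $l,l'$ in a row $(i,k)$. If $b_{ikl}-b_{ikl'}\ge24\omega$, then $G_{ikl'}-G_{ikl}\ge\omega$. By (10), the difference $b_{ikl}-b_{ikl'}$ then cannot increase. It is at most $24\omega$ at $T_2$ and moves by $o(1)$ per step, so it never exceeds $25\omega$. Since rows sum to zero,

$$b_{ikl}=-\frac{b_{ikw_i}}{L-1}+O(\omega),\qquad G_{ikl}=\frac{L\,b_{ikw_i}}{L-1}+O(\omega)\qquad(l\ne w_i).$$

Now compare two rows. If $b_{ikw_i}-b_{jk'w_j}\ge C\omega$ for a large constant $C$, every gap in the first row exceeds every gap in the second by $\omega$. By (10) and the zero row sums, this difference cannot increase. It therefore stays $O(\omega)$, and

$$b_{ikl}=G_{\min}\big(\mathbf 1\{l=w_i\}-1/L\big)+O(\omega).$$

As $G_{\min}$ is nondecreasing, $S_t\le G_{\min}+C\omega$. Thus $\omega=O(d^{0.02}+\varepsilon G_{\min})$.

Finally, $\|\Delta b\|_\infty\le CL\chi$ gives $\Delta e^{G_{\min}}\le CLU\Delta U$. Together with (5), (9) and (11), this yields

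$$G_{\min}=2\log U+O(d^{0.02})=2\log\log\tau+O(d^{0.02}).$$

This and (5) prove (d). Lemma 5.2 and Theorem 4.2 follow. ∎

## Appendix D: Proof of Lemma 5.3

Let $x=\sum e_{il}h_{il}$ for an arbitrary array $e$. The Gram matrix of the $h_{il}$ is within $\varepsilon$ of the identity in operator norm, so $\|x\|=(1+o(1))\|e\|_2$.

With probability $1-o(1)$, $\sum_{i,l}\langle\xi_{il},\mu_\pm\rangle^2\le2NL\rho^2=o(d)$. Also $\rho^2/\sqrt d=\sqrt{\lambda L/N}$. By Cauchy–Schwarz, simultaneously for all $e$,

$$\langle x,\mu_\pm\rangle=\sqrt{\frac{\lambda L}N}\bigg[\sum_{i:\hat y_i=\pm}e_{il_i^*}+O\Big(\frac1L\sum_i|e_{il_i^*}|\Big)\bigg]+o(\|e\|_2).\tag{12}$$

The bracket is $O(\sqrt N\|e\|_2)$, which gives the bound on $\|P\mu_\pm\|$.

Take $e_{il}=y_ia_{il}$. Lemma 5.2(a) gives (a). For $r<2$, Lemmas 5.2(b) and 5.1(c) give

$$\sum_ia_{il_i^*}\le2\|a\|_2\Big(\sum_i\frac1{\mathrm{rk}_i(l_i^*)}\Big)^{1/2}\le2\|a\|_2\sqrt{NL^{-c}}.$$

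Since $\lambda=O(\log L)$ in this case, (b) follows.

For $t\ge T_2$ we have $\|a\|_2\asymp\sqrt NU$. Split the sum in (12) into correctly labeled signal winners, flipped signal winners and non-winners. Lemmas 5.2(c) and 5.1(b) give

$$\nu_\pm=\sqrt{\lambda L}\,\Big[\Theta(N_\pm/N)+O(L^{-1+o(1)})\Big]+o(1).$$

The same formula holds for $\pi_\pm$ when $t\ge T_3$, by taking $e=b$ and using Lemma 5.2(d). Part (c) now follows from Lemma 5.1, since on $[0,2)$ the function $\varphi$ is decreasing and $\varphi(r_*)=1/2$. ∎

## Appendix E: Test Error

Fix a training set on which the lemmas hold and each observed label occurs at least $N/3$ times. Condition on the clean test label $\hat y$. By permutation invariance, put the test signal at position $1$. Write

$$\nu=\nu_{\hat y},\qquad V_l=\hat y\langle v,\xi_l\rangle/\|v\|.$$

The $V_l$ are independent standard normals, and $\hat yf(X)$ is a positive multiple of

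$$\sum_{k,l}s_{kl}\big(V_l+\nu\mathbf 1\{l=1\}\big).\tag{13}$$

With probability $1-o(1)$, all test tokens satisfy $\|Px_l\|^2\le d^{0.003}$ and $|V_l|\le2\sqrt{\log L}$. Also $|\nu|\le C\sqrt{1+\lambda L}$.

### E.1 Both Readouts, $1\le t\le T_3$

The test logits are

$$z_{kl}=\sum_{i,k',l'}b_{ik'l'}\langle q_k,q_{ik'}\rangle\langle h_{il'},h_l\rangle.$$

By Lemma 5.2(d), $|z_{kl}|\le6NL^2d^{0.4}d^{-0.49}\le d^{-0.08}$. So $s_{kl}=(1+O(d^{-0.08}))/L$. Multiplying (13) by $\sqrt L/R$ gives

$$L^{-1/2}\sum_lV_l+\nu/\sqrt L+o(1).$$

The clean error is therefore $\Phi(-\nu/\sqrt L)+o(1)$. Lemma 5.3 and (1) give all claims of Theorems 4.3 and 4.4 for $t\le T_3$.

### E.2 Class Token, $t\ge T_3$

Put $\vartheta=\|p\|/\sqrt d$, $\pi=\pi_{\hat y}$ and $V_l'=\langle p,\xi_l\rangle/\|p\|$. Then (13) has the sign of

$$e^{\vartheta(\pi+V_1')}(\nu+V_1)+\sum_{l\ge2}e^{\vartheta V_l'}V_l.\tag{14}$$

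**The case $r>r_*$, $r\ne2$ and $\vartheta\ge1$.** Here $\nu,\pi\ge L^c$. With probability $1-o(1)$, the first term of (14) is at least $e^{\vartheta L^c/2}$, and the sum has magnitude at most $2L\sqrt{\log L}\,e^{2\vartheta\sqrt{\log L}}$. So the clean error tends to zero. Since $\vartheta\asymp\beta\sqrt{N/d}$, this case includes all $t\ge T_4$.

**The case $r>2$ and $\vartheta\le1$.** With probability $1-o(1)$, the first term is at least

$$(1+\vartheta\pi/2)\,\nu/2\ge c\big(\sqrt{\lambda L}+\vartheta\lambda L\big).$$

Since $\mathbb E|(e^{\vartheta V_l'}-1)V_l|\le C\vartheta$, the sum is $O_P(\sqrt L+\vartheta L)$. As $\lambda\to\infty$, the clean error again tends to zero.

**The case $r<r_*$.** Let $x=k_1v/\|v\|+k_2p/\|p\|$. For at least $N/3$ indices $i$ we have $y_ik_1k_2\ge0$. For these indices, Lemma 5.2 shows that the coefficient of $h_{iw_i}$ in $x$ has magnitude at least $c(|k_1|+|k_2|)/\sqrt N$. Thus $\|x\|\ge c(|k_1|+|k_2|)$.

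Since $\nu_\pm,\pi_\pm=o(1)$, the projections of $\mu_\pm$ onto $\operatorname{span}(v,p)$ have norm $o(1)$. The prediction depends only on the projections of the test tokens onto this plane. Their laws under the two labels are at total variation distance $o(1)$, so the clean error tends to $1/2$.

### E.3 Self-Attention, $t\ge T_4$

Assume $N\ge(1+\lambda)^2L^7$. We show that the test logits are close to a large multiple of a matrix of independent Gaussians.

**Step 1: Simplifying $W$.** Multiply the matrix of normalized training tokens by the inverse square root of its Gram matrix. This gives orthonormal vectors $\tilde h_{il}$ with the same span and $\|\tilde h_{il}-h_{il}\|\le\varepsilon$. Define

$$\mathbf e_i=\frac1{\sqrt L}\sum_l\tilde h_{il},\qquad\mathbf e_i'=\frac{\tilde h_{iw_i}-\mathbf e_i/\sqrt L}{\sqrt{1-1/L}},\qquad W_0=\sum_i\mathbf e_i\mathbf e_i'^\top.$$

These $2N$ vectors are orthonormal. Lemma 5.2(d) and the bound on $\|Px_l\|$ give

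$$z_{kl}=\frac{\beta\sqrt{L-1}}d\Big(x_k^\top W_0x_l+O(d^{-0.37})\Big).$$

**Step 2: Decoupling logits from values.** Replace the component of each $\xi_l$ along $v$ by a fresh standard normal, and call the result $\xi_l'$. The $\xi_l'$ are independent standard Gaussian vectors, independent of $(V_l)$.

The difference $x_l-\xi_l'$ is a Gaussian multiple of $v/\|v\|$, plus $\mu_{\hat y}$ when $l=1$. Since $\|W_0\|_{\rm op}=1$ and $W_0=PW_0P$, Gaussian tail bounds give, with probability $1-o(1)$,

$$\max_{k,l}\big|x_k^\top W_0x_l-\xi_k'^\top W_0\xi_l'\big|\le C\big(\log L+\|P\mu_{\hat y}\|^2\big)\le C(1+\lambda)L.$$

**Step 3: Gaussian logits.** The matrix $(\xi_k'^\top W_0\xi_l')$ equals $QK^\top$, for independent $L\times N$ standard Gaussian matrices $Q$ and $K$. Set $M=QK^\top(KK^\top)^{-1/2}$. Conditioning on $K$ shows that $M$ has independent standard normal entries. It is also independent of $(V_l)$.

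With probability $1-o(1)$, the singular values of $K/\sqrt N$ are $1+O(\sqrt{L/N})$, and the rows of $M$ have norm $O(\sqrt L)$. Since $QK^\top=M(KK^\top)^{1/2}$, we get $QK^\top/\sqrt N=M+O(L/\sqrt N)$ entrywise. The three steps together give

$$z_{kl}=\frac{\beta\sqrt{N(L-1)}}d\big(M_{kl}+O(L^{-5/2})\big).$$

**Step 4: Counting selections.** With probability $1-O(L^{-1/4})$, the two largest entries in every row of $M$ differ by at least $L^{-9/4}$. As $\beta\ge2d$, the largest logit in each row then leads by at least $(1+\lambda)L$.

Let $n_l$ count the rows of $M$ whose maximum lies in column $l$. Then (13) equals

$$\sum_ln_lV_l+n_1\nu+o(1).$$

The vector $n$ is uniform multinomial with $L$ trials and is independent of $(V_l)$. It satisfies $\|n\|^2\ge L$ and $\mathbb E\|n\|^2=2L-1$. The clean error is therefore

$$\mathbb E\,\Phi\big(-n_1\nu/\|n\|\big)+o(1).$$

If $r<2$, then $\nu=o(\sqrt L)$ and this tends to $1/2$. If $r>2$, then $\nu/\sqrt L\to\infty$ and the limit is

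$$\lim\tfrac12\,\mathbb P(n_1=0)=\lim\tfrac12(1-1/L)^L=\frac1{2e}.$$

With (1), this completes the proofs of Theorems 4.3 and 4.4. ∎

## Appendix F: Proof of Theorem 4.5

Reveal the clean training labels to the learner, and condition on all training labels.

### F.1 Token Averages

A token average multiplied by $\sqrt L$ equals $\mu_{\hat y}/\sqrt L$ plus standard Gaussian noise. Put $s=\rho^2/(dL)$. Under either test label, the scaled test average has law $\mathcal N(0,(1+s)I_d)$.

If its class has $n\le N$ training examples, its conditional variance per coordinate, given the training averages, is $1+s/(1+ns)$. The Kullback–Leibler divergence of the joint law of test and training averages from the product of their two marginals is therefore

$$\frac d2\log\frac{1+s}{1+s/(1+ns)}\le\frac{dNs^2}2=\frac\lambda{2L}.$$

That product law is the same for both test labels. By Pinsker's inequality, the two joint laws are within $\sqrt{\lambda/L}$ in total variation. The clean error is thus at least $\frac12-\frac12\sqrt{\lambda/L}$, and (1) gives (a).

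### F.2 Low-Degree Polynomials

We use Theorem 2.2 of Schramm and Wein (2022), in the cumulant form of their Section 2.5, and adapt their count for planted submatrices.

Their theorem is as follows. Suppose one observes a random vector $\Xi$ plus independent standard Gaussian noise, and $x$ is a scalar function of $\Xi$. Every polynomial $F$ of degree at most $\mathsf D$ in the observation satisfies

$$\frac{(\mathbb E[Fx])^2}{\mathbb E[F^2]}\le\sum_{k=0}^{\mathsf D}\frac1{k!}\sum_{j_1,\dots,j_k}\operatorname{cum}(x,\Xi_{j_1},\dots,\Xi_{j_k})^2,\tag{15}$$

where $\operatorname{cum}$ is the joint cumulant.

Index the test sequence by $0$. Take $x=\hat y_0$ and $\Xi_{ilj}=\mathbf 1\{l=l_i^*\}\mu_{\hat y_i}(j)$. The label $x$ is almost surely determined by $\Xi$, through comparison with a training signal. The term $k=0$ vanishes.

**Which cumulants survive.** View a $k$-tuple of entries as a bipartite multigraph between sequences and coordinates. Suppose it involves $n_s$ sequences, $n_t$ distinct tokens and $n_c$ coordinates.

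A cumulant vanishes when its arguments split into two independent groups. So the graph must be connected and contain sequence $0$. The sign symmetry of $(\mu_+(j),\mu_-(j))$ forces each coordinate to have even degree. Hence

$$n_s-1\le k-n_c,\qquad n_c\le k/2,\qquad n_t\ge n_s.$$

**Their size.** In the moment–cumulant formula, the absolute coefficients sum to at most $(k+1)^{k+1}\le(4k)^k$. A block containing $k'$ entries of $\Xi$ from $n'$ distinct tokens has absolute moment at most $L^{-n'}(k\rho^2/d)^{k'/2}$. Every token occurs in some block, so

$$\operatorname{cum}^2\le(16k^3)^k(\rho^2/d)^kL^{-2n_t}.$$

**Their number.** There are at most $k^{3k}N^{n_s-1}L^{n_t}d^{n_c}$ tuples with given $(n_s,n_t,n_c)$, and at most $8^k$ such triples. Since $L\le N\le dL$,

$$N^{n_s-1}L^{-n_t}d^{n_c}\Big(\frac{\rho^2}d\Big)^k\le\frac1L\Big(\frac NL\Big)^{k-n_c}d^{n_c}\Big(\frac{\rho^2}d\Big)^k\le\frac{\lambda^{k/2}}L.$$

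The right side of (15) is therefore at most $L^{-1}\sum_{k\ge1}(128\,\mathsf D^6\sqrt\lambda)^k\le1/L$. Averaging over the training labels and applying Cauchy–Schwarz gives (b). ∎
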